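# Defeating Memory-Bounded Game-Playing Devices with Less Memory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How large must a machine be to beat every opponent of a given size in a repeated game? If size means number of states, the answer is exponential [B-P], [Ma]. Stearns [St] instead counted bits on a fixed computer, program included, and obtained a linear answer. He showed that $Ab+B$ bits suffice to make the best response on all but a fraction $\epsilon$ of the plays against every $b$-bit strategy on a given computer. The slope $A$ in his construction is proportional to $1/\epsilon$.

We show, in the same model, that the slope need not depend on $\epsilon$. Fix the game and the opponent's binary computer. As in [St], player I is deterministic, knows this computer and $b$, and may compute as long as he likes between moves. Our main result has two parts.

1. A fraction $\epsilon$ of mistakes can be guaranteed with
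$$O\Big(b\sqrt{\log\big(2+\log_b(1/\epsilon)\big)}\Big)$$
bits. This is $O(b)$ even for $\epsilon=1/b$, and $O(b+1/\epsilon)$ bits suffice for every $\epsilon$.
2. With $O(b\sqrt{\log b})$ bits, player I can guarantee at most $b+\log b+O(1)$ mistakes in the entire infinite play.

The second part achieves a stronger kind of defeat, which [St] describes but does not obtain. Its memory bound falls short of linear by the factor $\sqrt{\log b}$. Logarithms are to base 2 unless another base is shown.

**Definition 1.1.** A **game** $G$ has finite move sets $M_I$ and $M_{II}$ and a payoff $\pi$ to player I. Fix a map $r:M_{II}\to M_I$ such that $r(a')$ maximizes $\pi(\cdot,a')$. The game is repeated forever, with simultaneous moves which are revealed after each play. A play $(a,a')$ is a **mistake** if $a\ne r(a')$. ■

In matching pennies, for example, the moves are 0 and 1 and $r$ is the identity. Among the opponents which simply read out $b$ stored bits, one forces $b$ mistakes. So the leading term of our mistake bound cannot be reduced in general.

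Like Stearns, we use the halving rule [BF], [Li]: every opponent consistent with the past casts a vote, and player I follows the plurality. The difficulty lies in remembering the past. The opponent reacts to player I's moves, so its present state can depend on the exact time of every mistake. Consider three ways to remember a segment of $T$ plays containing $O(b)$ mistakes.

**Method A.** Keep the transcript. With $T$ about $b/\epsilon$, this takes $O(b/\epsilon)$ bits. This is the method of [St].

**Method B.** Keep one consistent opponent, together with the time of each mistake and the move then made. This takes $O(b\log(2/\epsilon))$ bits. For an exponentially long segment, after which the mistakes stop, it takes $O(b^2)$ bits.

**Method C.** For each mistake, keep only enough to locate one opponent which voted for it. Recompute the time of the mistake from that opponent when it is needed.

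We know of no published improvement of Stearns's bound, so the elementary Method B is the benchmark. We show that Method C needs only $O(b)$ bits of storage, even for an exponentially long segment. Most of the work goes into doing the recomputation in little memory.

Some related results measure other things. A folklore construction recorded in [Ma] makes finitely many mistakes against a known $N$-state automaton with unknown initial state, using $N^2$ states. It does not charge for the transition table, which here would have size exponential in $b$. The paper [CTW] studies the space needed for a best response to a given space-bounded strategy.

Several of our tools are borrowed. Isolating a member of a set by hashing is from Valiant and Vazirani [VV]. Computing with registers that are already in use goes back to Ben-Or and Cleve [BC]. We use the tree evaluation method of Cook and Mertz [CM2], in the interpolation form explained by Goldreich [Go], and one-hot codes as in [CM1]. The balance between register space and stack space follows Williams [Wi]. The new ingredients are the short record of the play, the recurrence which decodes it, and an order of evaluation which avoids spending $\log b$ stack bits per mistake.

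We also prove a partial converse. Our procedure makes at most $\log N$ mistakes against any suitably described set of $N$ opponents. Meeting this exact guarantee with asymptotically less memory would improve Williams's simulation of time by space for quadratic time.

## 2 The Computer Model

We recall the model of [St]. A **game-playing LBA** has a finite control and one tape of fixed length between endmarkers. Certain control states announce a move. After announcing one, the machine receives the other player's move and computes until it announces its next move. An **initialization** consists of an announcing state, the tape contents, and a head position. Its size is the number of squares between the endmarkers. The LBA is **binary** if these squares hold only 0 and 1.

It is convenient to treat the opponent more abstractly. From now on $n\ge2$, and constants in $O(\cdot)$ depend only on $G$ unless we say otherwise.

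**Definition 2.1.** Let $Q=\{0,1\}^n$. An **$n$-bit system** consists of

1) a nonempty set $C\subseteq Q$ of **candidates**,

2) maps $\lambda:Q\to M_I$ and $\delta:Q\times M_I\to Q$,

3) a program of at most $n$ bits, for a fixed universal machine, which tests membership in $C$ and computes $\lambda$ and $\delta$ in at most $n$ bits of work space.

The opponent secretly picks $q_1\in C$. At play $i$, player I picks $a_i$ and then learns the **right reply** $\lambda(q_i)$. The next state is $q_{i+1}=\delta(q_i,a_i)$. The play is a mistake if $a_i\neq\lambda(q_i)$. The **history** is the sequence of pairs $(a_i,\lambda(q_i))$. ■

**Lemma 2.2.** There is an integer $K\geq1$ with the following property. For each binary LBA $\mathcal A_{II}$ which has an initialization, there is an integer $M\ge2$ such that, for every $b$, the initializations of size at most $b$ are the candidates of a $K(b+M)$-bit system. This system agrees with $\mathcal A_{II}$ as long as $\mathcal A_{II}$ keeps moving, and $\delta$ maps $C\times M_I$ into $C$.

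**Proof.** Encode each initialization by one string. Let $\lambda(q)$ be $r$ applied to the move announced in $q$. To compute $\delta(q,a)$, run $\mathcal A_{II}$ from $q$ on input $a$ until it next announces a move. A step counter of $O(b+M)$ bits detects a loop, in which case put $\delta(q,a)=q$. Treat strings which are not codes as fixed points with a fixed reply. The program consists of an interpreter, a description of $\mathcal A_{II}$, and the size parameters. ■

**Definition 2.3.** Given a history, run a candidate $c$ on the moves which player I made. Call $c$ **consistent** if it reproduces the observed right replies. A consistent candidate which has reached state $q$ **votes** for $\lambda(q)$. The **halving rule** plays a move with the most votes, breaking ties in a fixed order. ■

We often run a candidate beside the true opponent. A **probe** is a pair $(q,q')\in Q^2$. It **agrees** if $\lambda(q)=\lambda(q')$. Put
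$$\Phi(q,q')=\big(\delta(q,\lambda(q')),\ \delta(q',\lambda(q'))\big).$$
When $q'$ is the true state, $\Phi$ describes one play without a mistake.

**Lemma 2.4.** The halving rule makes at most $\log|C|\le n$ mistakes. Every candidate which is consistent after $2^{4n}$ plays votes for the right reply on all later plays.

**Proof.** At a mistake, the right reply had no more votes than the move played. So at most half of the consistent candidates remain consistent. The true one always remains, which proves the first claim.

Since $(2^{4n}-n)/(n+1)\ge4^n$, the first $2^{4n}$ plays contain a run of $4^n$ plays without a mistake. Take a candidate which is consistent at the end of this run. Let $x$ be the pair of its state and the true state at the start of the run. Then $\Phi^i(x)$ agrees for $0\le i<4^n$. There are only $4^n$ probes, so these iterates exhaust the orbit of $x$, and every iterate agrees. By induction on the later plays, all these candidates vote for the right reply, the rule plays it, and their probes continue to follow $\Phi$. ■

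## 3 Short Records of the Play

Fix an $n$-bit system and an integer $T$ with $1\le T\le2^{4n}$. In this section and the next, we also fix a history of $t\le T$ plays produced by the halving rule against some $w\in C$.

Let the mistakes occur at times $s_1<\dots<s_J$, and put $s_0=0$. By Lemma 2.4, $J\le n$. An **event** is a member of $\{1,\dots,T\}\times M_I$. The $j$th event of the history is
$$e_j=(s_j-s_{j-1},\ a_{s_j}).$$
The history can be replayed from $t$, $w$ and these events, because every other move of player I is the right reply.

Let $V_j$ be the set of candidates consistent with the first $s_j$ plays. Let $U_j$ be the set of candidates which are consistent with the first $s_j-1$ plays and then vote for $a_{s_j}$. The halving rule gives
$$V_0=C,\qquad U_j\cup V_j\subseteq V_{j-1},\qquad |U_j|\ge|V_j|\ge1.$$
Put $v_j=\lceil\log|V_j|\rceil$, so that $n\ge v_0\ge\dots\ge v_J\ge0$.

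**Definition 3.1.** Let $x$ be a probe, and let $\bot$ denote failure.

1) Let $s\geq1$ be least such that $\Phi^{s-1}(x)=(q,q')$ does not agree. If $s$ exists and $s\le T$, then $\mathrm{first}(x)=(s,\lambda(q))$. Otherwise $\mathrm{first}(x)=\bot$.

2) Let $e=(s,a)$ be an event. If $x,\Phi(x),\dots,\Phi^{s-1}(x)=(q,q')$ all agree, then $\mathrm{step}(x;e)=(\delta(q,a),\delta(q',a))$. Otherwise $\mathrm{step}(x;e)=\bot$.

Both functions send $\bot$ to $\bot$. When step is given a list of events, it applies them in order. ■

Both functions are computable in $O(n)$ bits. For $c\in C$, put $x_j(c)=\mathrm{step}((c,w);e_1,\dots,e_j)$. This computation runs $c$ beside $w$ on the moves actually played and compares their right replies. Therefore
$$x_j(c)\ne\bot\iff c\in V_j,\qquad\qquad \mathrm{first}(x_{j-1}(c))=e_j\ \text{ for }c\in U_j. \tag{1}$$
Thus any member of $U_j$ determines $e_j$ once the earlier events are known. We now give such members short names.

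**Lemma 3.2.** There are a hash function $H:Q\to\{0,1\}^{10n}$, described and computed in $O(n)$ bits, positive integers $\Delta_j$ with $\sum_j\Delta_j\le4J$, and candidates $c_j\in U_j$ such that the following hold for $1\le j\le J$. Put
$$d(j,i)=v_i+(j-i)+2\Delta_j\qquad(0\le i<j).$$

1) $H(c_j)$ begins with $\max(0,v_j-\Delta_j)$ zeros.

2) For each $i<j$, the candidate $c_j$ is the only member of $V_i$ whose hash begins with the first $d(j,i)$ bits of $H(c_j)$.

**Proof.** At first let $H$ have infinitely many output bits. Bit $i$ of $H(c)$ is $\beta_i+\sum_{l=1}^n\alpha_{i+l}\,c[l]\pmod 2$, where the $\alpha$'s and $\beta$'s are independent random bits. For $c\ne c'$, each bit of $H(c)+H(c')$ involves an $\alpha$ which occurs in no earlier bit. Because of this and the $\beta$'s, $H(c)$ and $H(c')$ are independent and uniform. The sets $U_j$ and $V_j$ do not depend on $H$.

Fix $j$ and a set $U\subseteq U_j$ of size $|V_j|$. Call an integer $\Delta\ge1$ good if conditions 1 and 2 hold, with $\Delta_j=\Delta$, for some member of $U$.

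Put $z=\max(0,v_j-\Delta)$. The number of members of $U$ whose hash begins with $z$ zeros has mean $\mu=|V_j|2^{-z}\le2^\Delta$. If $z=0$, this number is positive. If $z>0$, then $\mu\ge2^{\Delta-1}$, and by Chebyshev's inequality the number is zero with probability at most $1/\mu\le2^{1-\Delta}$.

By pairwise independence and a union bound, the probability that some member of $U$ satisfies condition 1 but violates condition 2 is at most
$$\mu\sum_{i<j}|V_i|\,2^{-v_i-(j-i)-2\Delta}\le2^{-\Delta}.$$
So $\Delta$ fails to be good with probability at most $3\cdot2^{-\Delta}$.

Let $\Delta_j$ be the least good value. Its expectation is at most $1+\sum_{\Delta\ge1}3\cdot2^{-\Delta}=4$. Hence some $H$ has $\sum_j\Delta_j\le4J$. For this $H$, every $d(j,i)$ is at most $n+n+8n$. We may therefore keep only the first $10n$ output bits, which use $O(n)$ coefficients. ■

Let $u_j$ be the first $d(j,j-1)$ bits of $H(c_j)$.

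**Definition 3.3.** A **record** of the history lists

1) $t$, $w$, $J$, $v_0$ and the description of $H$,

2) the numbers $v_{j-1}-v_j$ and $\Delta_j$, in unary,

3) the strings $u_j$, each with its first $\max(0,v_j-\Delta_j)$ bits deleted. ■

What remains of $u_j$ has length at most $v_{j-1}-v_j+1+3\Delta_j$. Summing over $j$ shows that a record has $O(n)$ bits. Any $u_j$, $d(j,i)$ or $H(c)$ can be computed from it in $O(n)$ bits.

## 4 Reading a Record

Put
$$k=\Big\lceil\sqrt{\log(2+\log_nT)}\,\Big\rceil.$$
Since $T\le2^{4n}$, we have $k^2=O(\log n)$. This section proves the following.

**Theorem 4.1.** Given the program of the system, $n$, $T$, and a record, any specified play of the recorded history can be computed in $O(kn)$ bits.

We distinguish the **short case** $\log T\le\sqrt n$ from the **long case** $\log T>\sqrt n$. In the long case $k^2=\Theta(\log n)$. Put $\kappa=\lceil\log n\rceil$. Let $m=k\kappa$ in the short case and $m=k$ in the long case. The nonnegative multiples of $m$ below $J$ are called **checkpoints**.

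We compute two kinds of values. A **group** is a list of $k$ events. For each nonnegative multiple $g<J$ of $k$, let $Y_g$ be the group $(e_{g+1},\dots,e_{g+k})$, where a fixed dummy event fills positions beyond $J$. The second kind of value follows a candidate from one checkpoint to the next.

**Definition 4.2.** Let $i<j\le J$, where $i$ is a checkpoint. For binary strings $u$ of the lengths shown, define $Z(j,i,u)$, a probe or $\bot$, as follows.

*Start* ($i=0$ and $|u|=d(j,0)$). If exactly one $c\in C$ has a hash beginning with $u$, the value is $(c,w)$. Otherwise it is $\bot$.

*Merge* ($i>0$ and $d(j,i)\le|u|<d(j,i-m)$). Let $u'$ range over the extensions of $u$ by $\min(\kappa,\,d(j,i-m)-|u|)$ bits. If $Z(j,i,u')\ne\bot$ for exactly one $u'$, the value is that probe. Otherwise it is $\bot$.

*Advance* ($i>0$ and $|u|=d(j,i-m)$). The value is $\mathrm{step}(Z(j,i-m,u);e_{i-m+1},\dots,e_i)$. ■

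**Lemma 4.3.** $Z(j,i,u)$ is either $\bot$ or $x_i(c)$ for some $c\in V_i$ whose hash begins with $u$. If $u$ is a prefix of $H(c_j)$, then $Z(j,i,u)=x_i(c_j)$.

**Proof.** Use induction along the definition. The first claim follows in each case from (1). For the second, note that $c_j\in V_{j-1}\subseteq V_i$. The start case is then part 2 of Lemma 3.2, and the advance case is immediate.

In the merge case, the extension of $u$ along $H(c_j)$ gives $x_i(c_j)\neq\bot$. If another extension gave a probe, the first claim would supply a second member of $V_i$ whose hash begins with $u$. Since $|u|\ge d(j,i)$, this contradicts Lemma 3.2. ■

Next we express $Y_g$ through earlier values. Let $i$ be the largest checkpoint with $i\le g$, and let $h=\min(k,J-g)$. Given $e_{i+1},\dots,e_g$ and probes $z_1,\dots,z_h$, compute in turn
$$f_l=\mathrm{first}\big(\mathrm{step}(z_l;\ e_{i+1},\dots,e_g,f_1,\dots,f_{l-1})\big),\qquad l=1,\dots,h.$$
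Let $F$ be the function which returns $\bot$ if some $z_l$ or $f_l$ is $\bot$, and otherwise returns $(f_1,\dots,f_h)$ padded to a group. A **trial** is a tuple $(u^1,\dots,u^h)$ in which $u^l$ extends $u_{g+l}$ to length $d(g+l,i)$. Its outcome is the value of $F$ when $z_l=Z(g+l,i,u^l)$ for each $l$.

**Lemma 4.4.** One trial has outcome $Y_g$, and all the others have outcome $\bot$.

**Proof.** Suppose every $u^l$ is a prefix of $H(c_{g+l})$. Then Lemma 4.3 and (1) give $f_l=e_{g+l}$ for each $l$ in turn.

Conversely, take a trial whose outcome is not $\bot$. Assume inductively that $f_1,\dots,f_{l-1}$ are the true events. By Lemma 4.3, $z_l=x_i(c)$ for some $c$ whose hash begins with $u^l$. Since $f_l\ne\bot$, we have $x_{g+l-1}(c)\ne\bot$, so $c\in V_{g+l-1}$. The hash of $c$ begins with $u_{g+l}$, so $c=c_{g+l}$ by Lemma 3.2. This determines $u^l$ and gives $f_l=e_{g+l}$. ■

An ordinary recursive evaluation would keep a probe at every level. To share storage among the levels, we turn these recurrences into polynomials. We work modulo a prime $p=O(n^3)$, chosen below. Each probe or group $y$ receives a vector code $\langle y\rangle$ and a polynomial $\chi_y$ such that $\chi_y(\langle y'\rangle)$ is 1 if $y=y'$ and 0 otherwise. The code of $\bot$ is the zero vector.

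*Dense codes.* Write $y$ as digits $y_1,\dots,y_s$ in base $2^\kappa$. Put
$$\langle y\rangle=(1,y_1,\dots,y_s),\qquad \chi_y(\xi)=L_1(\xi_0)\prod_{l=1}^sL_{y_l}(\xi_l).$$
Here $L_a$ is the polynomial of degree $2^\kappa$ which is 1 at $a$ and 0 at the other points of $\{0,\dots,2^\kappa\}$. A string of $N$ bits has a code of $O(N+\log n)$ bits, and $\chi_y$ has degree $O(nN)$. We use dense codes for probes, and also for groups in the long case.

*Sparse codes.* In the short case, cut a group into $D$ pieces of $\lceil\kappa/4\rceil$ bits. Replace each piece by the unit vector which it indexes, of dimension $O(n^{1/4})$. Let $\chi_y$ be the product of the $D$ coordinates at which $\langle y\rangle$ is 1. Here $D=O(k(1+\log_nT))$, so a code occupies $O(kn^{3/4})$ bits.

In both cases let $D$ denote the degree of $\chi_y$ for groups. Let $D'$ be $k$ times its degree for probes. Both are $O(n^3)$, and we take $p$ to be the least prime above $\max(D,D')+1$. In each of the two cases,
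$$\log(D+1)=O(k^2),\qquad (n/m)\log n=O(kn). \tag{2}$$
We provide $m/k+1$ registers for group codes and $k+1$ registers for probe codes. The group registers occupy $O(kn^{3/4}\log n)$ bits in the short case and $O(kn)$ bits in the long case. So all the registers fit in $O(kn)$ bits.

Let $f$ take some groups $y_l$ and at most $k$ probes $z_l$ as arguments, and return a group, a probe, or $\bot$. Define
$$\hat f(\xi,\zeta)=\sum_{y,z}\langle f(y,z)\rangle\prod_l\chi_{y_l}(\xi_l)\prod_l\chi_{z_l}(\zeta_l),$$
where the sum is over all tuples of groups and probes. On codes of groups and probes, $\hat f$ returns the code of the value of $f$. It returns zero if some $\zeta_l$ is the code of $\bot$. It has degree at most $D$ in each $\xi_l$, and degree at most $D'$ in all the $\zeta_l$ together.

If a polynomial $P$ has degree at most $\Lambda$, its $(\Lambda+1)$st difference along any line vanishes. Thus for all vectors $\xi$ and $\tau$,
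$$P(\xi)=\sum_{\theta=1}^{\Lambda+1}(-1)^{\theta-1}\binom{\Lambda+1}{\theta}P(\xi+\theta\tau). \tag{3}$$
A **loop of degree $\Lambda$ loading $\xi$** into a register $R$ does the following for $\theta=1,\dots,\Lambda+1$:
$$R\leftarrow\theta R;\quad R\leftarrow R+\xi;\quad\text{body};\quad R\leftarrow R-\xi;\quad R\leftarrow\theta^{-1}R.$$
Suppose $R$ initially holds $\tau$ and the body restores $R$. Then the body sees $\xi+\theta\tau$, and the loop restores $\tau$. We call the coefficient in (3) the current **weight** of the loop.

We now define a routine ADD. It is given the name of a value $Y_g$ or $Z(j,i,u)$, a target register, and a sign. It must add the signed code of the value to the target and restore all other registers, whatever they initially hold. A start value is computed directly, by running through $C$. The other values use these loops.

*Merge.* One loop of degree $D'$ loads the sum of the codes of all the $Z(j,i,u')$. Here $f$ is the identity on probes.

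*Advance.* Nested loops of degree $D$ load the codes of $Y_{i-k},Y_{i-2k},\dots,Y_{i-m}$, with the most recent group outermost. Inside them, a loop of degree $D'$ loads the code of $Z(j,i-m,u)$. Here $f$ is step.

*Group.* Nested loops of degree $D$ load the codes of $Y_{g-k},Y_{g-2k},\dots,Y_i$, again with the most recent outermost. There are none if $g=i$. Inside them, a counter runs through the trials. For each trial, one loop of degree $D'$ loads the codes of all $h$ values $Z(g+l,i,u^l)$, into $h$ registers with a common $\theta$. Here $f=F$.

In each case, codes are added and subtracted one at a time by recursive calls of ADD. The registers loaded are the lowest-numbered ones of the proper kind other than the target. The innermost body evaluates $\hat f$ on the loaded registers, multiplies by the sign and by the weights of this call's loops, and adds the result to the target.

**Lemma 4.5.** ADD is correct and can be carried out in $O(kn)$ bits.

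**Proof.** Give $Y_g$ the **date** $g$ and $Z(j,i,u)$ the date $i$. No call increases the date. A call which keeps the date either passes from a $Y$ to a $Z$ or lengthens $u$ in a merge. So the recursion is finite, and we may assume that the recursive calls are correct.

Apply (3) to each loop, from the innermost outward. For an advance, the total added is $\hat f$ at the codes of the true arguments, as required. For a group, it is the sum of the codes of the outcomes of all trials, which is $\langle Y_g\rangle$ by Lemma 4.4. For a merge, it is $\hat f$ at the sum of the codes of the $Z(j,i,u')$. The first coordinate of that sum counts the values other than $\bot$, and lies in $\{0,\dots,2^\kappa\}$. If the count is 1, the sum is the code of the unique probe, and $\hat f$ returns it. Otherwise the factor $L_1$ makes $\hat f$ zero. This proves correctness.

Consider now the memory. A suspended call keeps a **frame** on a stack. The frame holds only its place in the routine and those of its counters whose loops enclose the pending call. Counters are written in binary with separators. A trial is stored as the bits by which it extends the strings $u_{g+l}$.

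Names, targets, signs and weights are not stored in frames. Those of the active call are recomputed, in $O(n)$ bits, by scanning the stack from the original call. The body evaluates $\hat f$ term by term. This takes $O(kn)$ bits, enough for the tuple $(y,z)$ and the computation of $f(y,z)$. Neither task makes a recursive call, so one scratch area serves all levels.

It remains to bound the stack. Put $\psi_i=v_i+J-i$. This sequence is decreasing and lies in $[0,2n]$, and $d(j,i)-d(j,i')=\psi_i-\psi_{i'}$. There are four types of frame.

1) *An advance or a group calls its $l$th most recent group.* By the order of nesting, only $l$ of its loops are open. The date falls by $lk$. By (2) the frame has $O(lk^2)$ bits, which is $O(k)$ times the fall in date.

2) *An advance calls a $Z$.* The frame has $O(k)$ times the fall in date, plus $O(\log n)$ bits.

3) *A group calls a $Z$ of date $i$.* The bound is as in type 2, plus the trial. The trial has
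$$\sum_{l=1}^h(\psi_i-\psi_{g+l-1})\le k\big(\psi_i-\psi_{\min(i+m,J)}\big)$$
bits.

4) *A merge calls a $Z$.* The frame has $O(\log n)$ bits.

Follow the chain of calls on any one stack. Once it reaches a $Z$ of date $i$, it passes through merges with the same $j$, and then stops or drops below date $i$ by an advance. Hence for each checkpoint $i$ there is at most one frame of type 3 calling date $i$, and at most one frame of type 2 of date $i$. For $i>0$ there are at most $1+(\psi_{i-m}-\psi_i)/\kappa$ merge frames of date $i$, and for $i=0$ there are none.

The falls in date sum to at most $J$, the differences of $\psi$ telescope, and there are at most $n/m+1$ checkpoints. By (2), the stack has
$$O\big(kJ+k\psi_0+(n/m+1)\log n\big)=O(kn)$$
bits. ■

**Proof of Theorem 4.1.** To obtain $e_j$, clear the registers, call ADD on the group containing $e_j$, and decode the target. Replay the history from $w$ up to the specified play, obtaining the events one at a time in this way. The replay needs $O(n)$ additional bits. ■

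## 5 Procedure for Winning

Player I does not know $w$, so he cannot construct a record by following Section 3. He finds a suitable string by search.

Fix the length bound $O(n)$ for records and the memory bound $O(kn)$ of Theorem 4.1. The algorithm of that theorem can be run on any string within the length bound. We stop it if it meets malformed data, exceeds the memory bound, or takes more steps than it has configurations. Say that a string **denotes** a history of $t\le T$ plays if its first field is $t$ and the algorithm returns each of those $t$ plays when asked for it. Such a string need not be a record.

The procedure keeps a string denoting the history so far, beginning with one for the empty history. On each of $T$ plays it does the following.

1. Run each candidate in turn through the denoted history, and count the votes of the consistent ones.
2. Make the move chosen by the halving rule, and learn the right reply.
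3. Search all strings within the length bound for one which denotes the old history followed by the new play. Compare the two histories one play at a time. Replace the old string by the one found.

The memory is used as follows.

A. The program, $n$, $T$ and two strings take $O(n)$ bits.

B. A candidate, its current state, a play number and $|M_I|$ vote counts take $O(n)$ bits.

C. One run of the algorithm of Theorem 4.1, with its step counter, takes $O(kn)$ bits.

**Theorem 5.1.** There are deterministic procedures which, given $n$ and the program of an $n$-bit system, do the following against every candidate.

1) Given also $T\le2^{4n}$, make the first $T$ moves of the halving rule in $O\big(n\sqrt{\log(2+\log_nT)}\big)$ bits.

2) Make all the moves of the halving rule, and so at most $\log|C|$ mistakes, in $O(n\sqrt{\log n})$ bits.

**Proof.** Suppose the stored string denotes the true history and the halving rule has been followed so far. Step 2 follows the rule again. The extended history therefore has a record, which denotes it by Theorem 4.1. So the search in step 3 succeeds. Induction and uses A through C give part 1.

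For part 2, take $T=2^{4n}$. After $T$ plays, find one consistent candidate and its current state. From then on, simulate that candidate and play its vote. By Lemma 2.4 these are the moves of the halving rule. ■

## 6 Main Result

We use the notion of defeat from [St].

**Definition 6.1.** An initialization for player I **defeats** an initialization for player II **within** $\epsilon$ if the limiting fraction of mistakes is at most $\epsilon$ whenever their play is infinite. ■

The initializations we construct never loop. A play can be finite only because player II stops moving.

**Theorem 6.2.** For every game $G$ there are a binary game-playing LBA $\mathcal A_I$ and a constant $A$, both depending only on $G$, with the following property. For every binary game-playing LBA $\mathcal A_{II}$ there is a constant $M\ge2$ such that, for every $b$ and with $\nu=b+M$:

1) For every $0<\epsilon<1$, $\mathcal A_I$ has an initialization of size at most
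$$A\,\nu\sqrt{\log\big(2+\log_\nu(1/\epsilon)\big)}$$
which defeats within $\epsilon$ every initialization of $\mathcal A_{II}$ of size at most $b$.

2) $\mathcal A_I$ has an initialization of size at most $A\,\nu\sqrt{\log\nu}$ which makes at most $b+\log(b+2)+M$ mistakes in total against every initialization of $\mathcal A_{II}$ of size at most $b$.

**Proof.** Use the system of Lemma 2.2, with $n=K\nu$. The machine $\mathcal A_I$ runs the procedures of Theorem 5.1, and obtains each right reply by applying $r$ to player II's move. Putting these procedures on one binary tape costs a constant factor in space. The initialization holds the program, the parameters and the work space, as they stand when the first move is ready.

For part 2, use the second procedure. If $\mathcal A_{II}$ has $s$ control states, then $|C|\le s(b+2)2^{b+1}$. We may take $M\ge1+\log s$, which gives the stated bound on mistakes.

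For part 1, put $T=\lceil n/\epsilon\rceil$. Suppose $T\le2^{4n}$. As in [St], restart the first procedure every $T$ plays. At each restart the opponent's state is again a candidate, so each segment has at most $n\le\epsilon T$ mistakes. The memory bound follows from
$$\log_nT\le\log_n(2n/\epsilon)\le2+\log_\nu(1/\epsilon).$$

Suppose instead that $T>2^{4n}$. Then $1/\epsilon>2^{\nu}$, so $\log(2+\log_\nu(1/\epsilon))=\Omega(\log\nu)$. The initialization of part 2 then meets the bound of part 1, for a suitable $A$. ■

Theorem 6.3 of [St] gives size $E\cdot(b+M)$, with $E$ of order $1/\epsilon$. The dependence on $\epsilon$ can now be made additive.

**Corollary 6.3.** In part 1 of Theorem 6.2, size $2A(b+M+1/\epsilon)$ suffices. If $\epsilon\ge1/(b+M)$, size $2A(b+M)$ suffices.

**Proof.** If $1/\epsilon\le\nu$, the square root in part 1 is less than 2. This proves the second statement. For the first, apply the second with $b+\lfloor1/\epsilon\rfloor$ in place of $b$. ■

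The same proofs apply when $\mathcal A_{II}$ has a larger tape alphabet. The constants $K$ and $A$ then depend also on the size of that alphabet, and part 2 gives at most $K\nu$ mistakes.

Finally we consider the factor $\sqrt{\log n}$ in Theorem 5.1. Williams [Wi] proved that multitape Turing machine time $t(\ell)\ge\ell$ can be simulated in space $O(\sqrt{t\log t})$. For quadratic time this gives $O(\ell\sqrt{\log\ell})$, the best bound we know of. By the next theorem, replacing the bound in part 2 of Theorem 5.1 by $o(n\sqrt{\log n})$ would improve it. This holds even if the halving rule is replaced by another rule with the same guarantee.

**Theorem 6.4.** Let $G$ be matching pennies and let $S(n)\ge n$. Suppose one game-playing LBA has, for every $n$-bit system, an initialization of size at most $S(n)$ which plays forever and makes at most $\log|C|$ mistakes against each candidate. Then every language decidable in time $O(\ell^2)$ on a multitape Turing machine is decidable in space $O(S(c\ell))$. Here $\ell$ is the input length, and $c$ and the implied constant may depend on the language and the LBA.

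**Proof.** Constants in this proof may depend on the machines. We use the decomposition into blocks from [HPV] and [Wi]. Cut the computation into $J=O(\ell)$ intervals of $\ell$ steps, letting a halted machine idle. Cut the tapes into blocks of $\ell$ squares. An *itinerary* predicts the block of each head at the start of each interval. Consecutive predictions differ by at most one, so an itinerary has $O(\ell)$ bits.

Fix the input and an itinerary. Let $y_j$ give, after interval $j$, the state, the head positions, and the contents of the predicted blocks and their neighbors. Let $y_j$ be FAIL if a prediction for one of the first $j$ intervals is wrong. Each $y_j$ is a string of $\beta=O(\ell)$ bits. It can be computed in $O(\ell)$ bits from the input, the itinerary, and a bounded number of *predecessors*. These are $y_{j-1}$ and, for each block needed, the latest earlier $y_i$ covering that block, if there is one. The itinerary determines which they are. The input is accepted exactly when some itinerary makes $y_J$ an accepting value.

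We build a system with one candidate for each nonzero $z\in\{0,1\}^{J+1}$. The *type* of $z$ is the position of its first 1. Divide the plays into rounds of $2^\beta$ plays, indexed by $\{0,1\}^\beta$. The candidate of type $J+1$ always plays 0. A candidate of type $j\le J$ behaves as follows.

1) It plays 0 before round $j$. For each predecessor $y_i$ of $y_j$, it notes the index of player I's first 1 in round $i$, or a default string if there is none.

2) It computes $y$ from these strings as $y_j$ is computed from its predecessors, taking FAIL if they are malformed.

3) In round $j$ it plays 0 until index $y$, where it plays 1. It then plays the last $J+1-j$ bits of $z$, and afterwards plays 0.

This is a $c\ell$-bit system for some constant $c$. It has $2^{J+1}-1$ candidates, so player I may make at most $J$ mistakes.

Let $t_j$ be the play with index $y_j$ in round $j$. We claim that, against the candidate which always plays 0, player I plays 1 up to time $t_j$ exactly at $t_1,\dots,t_j$. Assume this for $j-1$. The candidates of type $j$ then compute $y=y_j$, so they play 0 before $t_j$ and 1 at $t_j$. Against all of them player I makes mistakes at $t_1,\dots,t_{j-1}$. One of them forces $J+1-j$ further mistakes, since each of its last bits can be chosen opposite to player I's move. That makes $J$ mistakes, and no other is allowed. Hence player I plays 0 after $t_{j-1}$ and before $t_j$ (taking $t_0=0$), and plays 1 at $t_j$. Up to this point he has seen only zeros, so the claim holds for $j$.

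Thus $y_J$ can be found by running player I against constant zeros and noting the index of his first 1 in round $J$. The argument used only the first $J2^\beta+J$ plays. We can therefore find an adequate initialization by trying all of them in order of size, testing each against every candidate for that many plays, and detecting loops with a counter. Doing this for each itinerary decides the language in space $O(S(c\ell))$. ■

## 7 Conclusions

Against a known computer, one slope serves for every tolerance $\epsilon>0$, and linear memory suffices even when $\epsilon$ is a fixed negative power of $b$. A further factor of $\sqrt{\log b}$ brings the number of mistakes in the whole play down to about $b$.

We have not settled whether $O(b)$ bits suffice for finitely many mistakes. Theorem 6.4 concerns only the exact guarantee $\log|C|$, and says nothing about a player who accepts more mistakes. A player with fresh random bits needs only $O(b)$ memory: after each mistake he guesses the opponent's current state, and with probability one the mistakes end. We do not see how to remove this randomness, even with the recently announced equality $\mathsf{L}=\mathsf{BPL}$ [Op], because one deterministic strategy must succeed from all initial states.

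As in [St], no attempt has been made to limit the time between moves. The memory needed by a player who must also move quickly is a separate question.
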